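# A Square-Root Law for End-to-End Delay Tails in Feed-Forward FIFO Networks with Independent Poisson-Bounded Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic network calculus bounds that allow dependent nodes have a tail decay rate of order $1/H$ on a path of $H$ nodes. Assuming independent nodes removes this loss, but the assumption generally fails when flows separate and meet again. This paper determines the loss when only the sources are independent. We study stable feed-forward FIFO networks of arbitrary topology in two models. The first has Poisson sources and independent exponential service times. The second has constant-rate links, bounded packets, and sources whose moment generating functions are dominated by those of Poisson flows. When the per-hop delay scales on the path are bounded, the worst-case decay rate of the end-to-end delay is $\Theta(1/\sqrt H)$ in both models. The matching example has utilization at most $0.9$ on the path and uses heavily loaded nodes off the path. In the first model we also prove a non-asymptotic bound. If each hop has mean delay at most 1, the delay exceeds its mean by more than $19H^{3/4}\sqrt{\log(1/\varepsilon)}+24\sqrt H\log(1/\varepsilon)$ with probability at most $\varepsilon$, whatever the size of the network.

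*Keywords:* Stochastic Network Calculus, FIFO Networks, End-to-End Delay, Overtaking

## 1. Introduction

A probabilistic delay guarantee for a path depends on how often its nodes are congested together. Stochastic network calculus offers two standard treatments. The first allows arbitrary dependence. It leads to the bounds of Ciucu, Burchard and Liebeherr [1] and of Angrishi and Killat [2], which are of order $H\log(H/\varepsilon)$ for $H$ nodes and violation probability $\varepsilon$. Their decay rate is thus of order $1/H$. Growth of order $H\log H$ does occur when exponentially distributed packet sizes are kept along the path [3]. The second treatment assumes independent nodes and gives linear growth, with a decay rate that does not deteriorate with $H$ [4]. A network with independent sources lies between these cases. Bouillard, Nikolaus and Schmitt [5] avoid any penalty for dependence in tree-reducible networks, but rejoining flows bring Hölder's inequality back into the analysis.

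Queueing theory meets the same obstacle. In a product-form network of exponential FIFO servers, the delay at each hop is exponentially distributed [6], and the delays on an overtake-free path are independent [7, 8]. With overtaking they are dependent even for three nodes [9]; see the survey [10]. For constant service times, Massoulié [11] showed that flows which are smoother than Poisson in the large deviations sense remain so in a feed-forward FIFO network. These results control each hop separately. Adding the per-hop bounds again gives a decay rate of order $1/H$, and we know of no better earlier bound that covers all feed-forward topologies.

We show that the correct order is $1/\sqrt H$. Let $m_h$ be the burst size divided by the spare capacity at hop $h$, and put

$$M_1=\sum_{h=1}^H m_h,\qquad M_2=\Big(\sum_{h=1}^H m_h^2\Big)^{1/2}.$$

For Poisson sources and exponential servers, the end-to-end delay $W$ has mean $M_1$, variance at most $180M_1M_2$, and a non-asymptotic tail bound with decay rate $1/(24M_2)$. For constant-rate links, bounded packets and Poisson-bounded sources, which include Markov modulated on-off sources, the asymptotic decay rate is at least $1/(2M_2)$. A construction with Poisson sources attains this order in both models. Unlike [1, 2], we require FIFO service and independent sources, but we need no description of the traffic inside the network.

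Several tools come from earlier work. We use Burke's theorem in the form given in [12], the forward-backward martingale idea of Lyons and Zheng [13], and an operator estimate in the style of Lezaud [14]. The decrease of entropy at a FIFO node appears in Bramson [15] and Massoulié [11]. The weighted norm used for fluid limits is standard [16]. Our contributions are the use of these tools to add hop delays in the Euclidean norm, and the matching construction.

Section 2 defines the models and proves the delay bounds. Section 3 shows that their decay rates have the optimal order. Section 4 gives a numerical illustration, and Section 5 concludes. Time is continuous and logarithms are natural.

## 2. Statistical Delay Bounds in Feed-Forward Networks

A network has finitely many nodes and flows. Each flow follows a fixed route, and the nodes can be numbered so that all routes are strictly increasing. The sources are mutually independent. Source $k$ has rate $\lambda_k>0$ and emits $A_k(s,t)$ in $(s,t]$. We write $A_k(t)=A_k(0,t)$ for $t\ge0$ and $A_k(t)=-A_k(t,0)$ for $t<0$.

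Node $j$ has an unlimited FIFO buffer and rate $C_j$. Its load $\Lambda_j$ is the sum of the rates of its flows, and we assume $\Lambda_j<C_j$. The network has been running since time $-\infty$, so a node with total input $A$ and offered service $N$ has backlog

$$Q(t)=\sup_{s\le t}\{A(s,t)-N(s,t)\}.\tag{1}$$

The *through flow* visits $H$ nodes, which we call hops $h=1,\dots,H$. Let $W$ be the end-to-end delay of a tagged packet added to this flow at time 0.

**Definition 2.1.** A source $A$ of rate $\lambda$ is *Poisson-bounded with burst size $\ell$* if for every real $\theta$ there is a finite $\sigma(\theta)$ such that, for all $s\le t$,

$$E\big[e^{\theta A(s,t)}\,\big|\,\text{the past of }A\text{ up to }s\big]\le\exp\Big(\sigma(\theta)+\lambda(t-s)\frac{e^{\ell\theta}-1}{\ell}\Big).\tag{2}$$

This is a two-sided, conditional form of the $(\sigma(\theta),\rho(\theta))$ constraint [17]. It is preserved when $\ell$ increases. By convexity, it holds for Poisson arrivals with i.i.d. packet sizes at most $\ell$.

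It also holds for a fluid source modulated by a finite irreducible Markov chain. Its conditional moment generating function is at most a constant times $e^{\chi(\theta)(t-s)}$, where the Perron eigenvalue $\chi$ is smooth, nondecreasing and of at most linear growth. Hence $\chi(\theta)\le\lambda\theta+K\theta^2$ for some $K>0$. Take $\ell=4K/\lambda$. For $\ell\theta\ge-2$, (2) follows from $e^z-1\ge z+z^2/4$ with $z=\ell\theta$. For $\ell\theta<-2$, it follows from $\chi(\theta)\le\chi(-2/\ell)\le-\lambda/\ell$.

**Definition 2.2.** In an *exponential network*, the sources are Poisson processes and $\ell=1$. Service times are independent of each other and of the sources, and are exponential with rate $C_j$ at node $j$. Equivalently, $N_j$ is a Poisson process of potential service completions.

In a *constant-rate network*, $N_j(s,t)=C_j(t-s)$ and all sources are Poisson-bounded with burst size $\ell$. Traffic is fluid or consists of packets of size at most $\ell$ that keep their sizes. The tagged packet has size in $[0,\ell]$.

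In both models, $m_h=\ell/(C_h-\Lambda_h)$.

We treat exponential networks first. At a given hop, number the packets of all flows by $n\in\mathbb Z$ in order of arrival, with the tagged packet numbered 0. Let $s_n$, $y_n$ and $w_n=y_n+s_n$ be the service, waiting and sojourn times of packet $n$. Let $a_n$ and $d_n$ be the gaps between the arrivals, and between the departures, of packets $n-1$ and $n$. Define the dual service time $r_n=\min(w_{n-1},a_n)$. Then

$$y_n=(w_{n-1}-a_n)^+=(w_n-d_n)^+,\qquad w_{n-1}=y_n+r_n.\tag{3}$$

Sojourn times at different hops are dependent, but two forms of independence survive.

**Lemma 2.1.** *At hop $h$ of an exponential network, the $a_n$ are i.i.d. exponential with rate $\Lambda_h$, and $w_n$ is exponential with mean $m_h$. Both $s_n$ and $r_n$ are exponential with rate $C_h$. Moreover:*

1. *$s_n$ is independent of the family consisting of $y_n$, the pairs $(y_i,s_i)$ with $i<n$, and all the above variables at earlier hops.*
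2. *$r_n$ is independent of the family consisting of $y_n$, the pairs $(y_i,r_i)$ with $i>n$, and all the above variables at later hops.*

***Proof:*** Consider first one node whose gaps $a_n$ are i.i.d. exponential with rate $\Lambda$. This is an M/M/1 queue, so $w_n$ is exponential with rate $C-\Lambda$, and $y_n=0$ for infinitely many $n>0$. The map

$$(w_{n-1},a_n,s_n)\mapsto(w_n,d_n,r_n)$$

is a piecewise linear, volume-preserving involution of the positive octant. It preserves the product density, because $w_n+r_n=w_{n-1}+s_n$ and $w_n-d_n=w_{n-1}-a_n$. Applying it for successive $n$ shows that all the $d_n$ and $r_n$ are independent exponential variables, with rates $\Lambda$ and $C$. Iterating $y_n=(y_{n+1}+r_{n+1}-d_n)^+$ up to the zeros of $y$ gives

$$y_n=\sup_{K\ge n}\sum_{i=n}^{K-1}(r_{i+1}-d_i).\tag{4}$$

Now process the nodes in increasing order. After each step, let $\Pi$ record, for every flow, the times at which its packets left their last processed node or their source. Measure all these times from the corresponding time of the tagged packet. We claim that $\Pi$ consists of independent Poisson processes together with the tagged point at 0. This holds initially.

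The service times of the next node, listed in order of arrival, are independent of everything processed so far. A node off the path therefore preserves the claim, by Burke's theorem. At a node on the path, the gaps $a_n$ are i.i.d. exponential, and the flow labels of the untagged packets are i.i.d. and independent of the gaps. By the first paragraph, the outputs seen from the tagged departure have the required law and are independent of $(r_n)$. The other flows are stationary and independent of this node. After the shift by $w_0$ they retain their law and this independence.

This proves the claim. It also shows that $(r_n)$ at hop $h$ is independent of $\Pi$ just after that hop. The sequence $(d_n)$ and all variables at later hops are functions of this $\Pi$ and of later service times. Together with (4), this gives part 2. Part 1 follows from the order of construction. ∎

The next lemma controls sums along a single queue.

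**Lemma 2.2.** *Fix a hop of an exponential network, let $\pi$ be the law of $y_n$, and put $\gamma=1/(4C^2m^2)\le1/4$. For measurable functions with $|f_n|\le\gamma/4$,*

$$\log E\exp\sum_{n=1}^K f_n(y_n)\le\sum_{n=1}^K\Big(\pi(f_n)+\frac3\gamma\pi(f_n^2)\Big).$$

***Proof:*** Let $TF(y)=E\,F(y+s)$, where $s$ is exponential with rate $C$. Regard $T$ as an operator from $L^2$ of the law of $w=w_n$ to $L^2(\pi)$. By (3) and Lemma 2.1, the pairs $(y_{n+1},w_n)$ and $(y_n,w_n)$ have the same law. Hence $T^*$ is the transition operator from $w_n$ to $y_{n+1}$, and

$$E\exp\sum_{n=1}^K f_n(y_n)=\big\langle1,(T^*e^{f_1}T)\cdots(T^*e^{f_K}T)1\big\rangle.\tag{5}$$

For bounded $F$, the function $G=TF$ satisfies $G'=C(G-F)$ almost everywhere. Both $T(F^2)-G^2$ and $T((F-G)^2)$ are bounded solutions of $U'=C(U-(F-G)^2)$, so they coincide. Averaging over $\pi$ gives

$$\operatorname{Var}F(w)-\operatorname{Var}G(y)=C^{-2}E\,G'(w)^2.$$

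For $U=G-G(0)$, integration by parts gives $E\,U(w)^2=2m\,E[U(w)U'(w)]$. Thus $E\,U(w)^2\le4m^2E\,G'(w)^2$. The variable $y$ has the law of $w$ with probability $\Lambda/C$ and is zero otherwise. Therefore

$$\operatorname{Var}G(y)\le E\,U(y)^2\le4\Lambda Cm^2\big(\operatorname{Var}F(w)-\operatorname{Var}G(y)\big).$$

Since $1+4\Lambda Cm^2=(C+\Lambda)^2m^2\le1/\gamma$, we obtain $\operatorname{Var}TF\le(1-\gamma)\operatorname{Var}F$. This extends to $L^2$ by density.

Let $F$ have norm 1, mean $b$ and variance $z^2=1-b^2$. Write $TF=b+v$, so that $\pi(v)=0$ and $\|v\|^2\le(1-\gamma)z^2$. For $|f|\le\gamma/4$,

$$\begin{aligned}\langle F,T^*e^fTF\rangle&=(1-z^2)\pi(e^f)+2b\,\pi((e^f-1)v)+\pi(e^fv^2)\\&\le\pi(e^f)+2z\|e^f-1\|-z^2\big(e^{-\gamma/4}-(1-\gamma)e^{\gamma/4}\big)\\&\le\pi(e^f)+\frac2\gamma\|e^f-1\|^2\;\le\;1+\pi(f)+\frac3\gamma\pi(f^2).\end{aligned}$$

The second inequality uses $e^{-\gamma/4}-(1-\gamma)e^{\gamma/4}\ge\gamma/2$. The third uses $e^f\le1+f+f^2$ and $(e^f-1)^2\le1.1f^2$ for $|f|\le1/16$. The operator $T^*e^fT$ is self-adjoint and nonnegative, so this bounds its norm. Multiplying the norms in (5) proves the lemma. ∎

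We can now prove the first main result.

**Theorem 2.1.** *In every exponential network, $EW=M_1$ and*

$$\log E\,e^{\theta(W-M_1)}\le90\,\theta^2M_1M_2\qquad\text{for }|\theta|\le\frac1{24M_2}.\tag{6}$$

*Consequently $\operatorname{Var}W\le180M_1M_2$, and for $0<\varepsilon<1$,*

$$P\Big\{W>M_1+19\sqrt{M_1M_2\log(1/\varepsilon)}+24M_2\log(1/\varepsilon)\Big\}\le\varepsilon.\tag{7}$$

The proof writes each hop delay as two martingales and a remainder. By Lemma 2.1, the martingales concatenate along the path, one forwards and one backwards. Only the remainders need an $H$-fold Hölder inequality.

***Proof:*** The mean is given by Lemma 2.1. At each hop, omitting the index $h$, put $\kappa=1/(5C^2M_2)$ and

$$F_n(w)=(w-\kappa n)^+,\qquad G_n=TF_n,\qquad p_n(y)=P\{y+s>\kappa n\}.$$

For $n\ge1$ define

$$\xi_n=F_n(y_n+s_n)-G_n(y_n),\qquad \xi_n^*=F_{n-1}(y_n+r_n)-G_{n-1}(y_n),\qquad f_n=G_{n-1}-G_n.$$

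By (3), the following sum telescopes:

$$\sum_{n=1}^K\big(\xi_n^*-\xi_n+f_n(y_n)\big)=w_0-F_K(w_K).\tag{8}$$

Since $E\,F_K(w_K)=me^{-\kappa K/m}$ is summable, $F_K(w_K)\to0$ almost surely. Using $CM_2\ge Cm\ge1$, we also have

$$0\le f_n\le\kappa p_{n-1},\qquad\sum_{n\ge1}\pi(f_n)=m,\qquad\sum_{n\ge1}\pi(p_{n-1})\le1+\frac m\kappa\le6C^2mM_2.\tag{9}$$

Set $t=3\theta$, so that $|t|M_2\le1/8$ and $|t|\le C/8$. Given $y$, the variable $F_n(y+s)-F_n(y)$ is exponential with rate $C$ with probability $p=p_n(y)$, and is zero otherwise. Its centered log moment generating function is

$$\log\Big(1+\frac{pt}{C-t}\Big)-\frac{pt}C\le p\,\omega(t),\qquad\omega(t)=\frac{t^2}{C(C-t)}.$$

Summing over all hops and over $1\le n\le K$, define

$$X=\sum_{h,n}\big(t\xi_n^*-\omega(t)p_{n-1}(y_n)\big),\qquad Y=\sum_{h,n}\big(-t\xi_n-\omega(-t)p_{n-1}(y_n)\big).$$

Integrate out the $r_n$ in increasing lexicographic order of $(h,n)$. Part 2 of Lemma 2.1 gives $Ee^X\le1$. Integrate out the $s_n$ in decreasing order. Part 1 and $p_n\le p_{n-1}$ give $Ee^Y\le1$.

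The remainder at hop $h$ is

$$Z_h=\sum_{n=1}^K\big(tf_n(y_n)+b\,p_{n-1}(y_n)\big),\qquad b=\omega(t)+\omega(-t)\le\frac{2.04\,t^2}{C^2}.$$

Put $q_h=m_h^2/M_2^2$, so that $\sum_hq_h=1$. The $n$-th summand of $Z_h/q_h$ has absolute value at most

$$\frac{|t|M_2}{C^2m^2}\Big(\frac15+2.04|t|M_2\Big)p_{n-1}\le\frac{0.46\,|t|M_2}{C^2m^2}\,p_{n-1}\le\frac\gamma4.$$

Lemma 2.2 and (9) now give

$$q_h\log Ee^{Z_h/q_h}-t\sum_{n=1}^K\pi(f_n)\le(2.04+12\cdot0.46^2)\frac{t^2}{C^2}\sum_{n\ge1}\pi(p_{n-1})\le30\,t^2m_hM_2.$$

By Hölder's inequality,

$$E\exp\frac{X+Y+\sum_hZ_h}3\le\prod_h\big(Ee^{Z_h/q_h}\big)^{q_h/3}.$$

By (8), the exponent on the left tends to $\theta W$ as $K\to\infty$. Fatou's lemma yields (6). Letting $\theta\to0$ gives the variance bound. Chernoff's bound gives (7), with $\theta$ the smaller of $1/(24M_2)$ and $\sqrt{\log(1/\varepsilon)/(90M_1M_2)}$. ∎

Constant-rate networks have no product form, so we analyze them on the fluid scale. A *profile* assigns to each source a rate function $\alpha_k(t)\ge0$, with $\bar A_k(t)=\int_0^t\alpha_k$. Its *entropy* is

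$$J=\sum_k\int_{\mathbb R}\lambda_k\,\varphi\big(\alpha_k(t)/\lambda_k\big)\,dt,\qquad\varphi(z)=z\log z-z+1.$$

A fluid node has backlog $\bar Q$ given by (1) with $N(s,t)=C(t-s)$. Fluid that arrives at $t$ leaves at $\psi(t)=t+\bar Q(t)/C$, so the outputs satisfy $\bar D_k(\psi(t))=\bar A_k(t)$. The fluid delay is $\bar W=\psi_H\circ\cdots\circ\psi_1(0)$.

The inequality $\theta z-(e^\theta-1)\le\varphi(z)$ shows that a flow of entropy at most $J$ satisfies

$$\theta\bar A_k(s,t)\le J+\lambda_k(e^\theta-1)(t-s),\qquad\theta>0.\tag{10}$$

Taking $\theta$ large shows that such flows are equicontinuous. Taking $\theta$ small shows that the total input of a node satisfies

$$\bar A(s,t)-C(t-s)\le B-\tfrac12(C-\Lambda)(t-s),\tag{11}$$

where $B$ depends only on $J$ and the network. In particular, backlogs and busy periods are bounded.

**Lemma 2.3.** *If a profile has entropy $J<\infty$, then every flow has entropy at most $J$ at every point of its route, and $\bar W\le2M_2J/\ell$.*

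***Proof:*** Consider a node whose inputs have finite total entropy $J_{\rm in}$. Let $\alpha_k$ and $\beta_k$ be its input and output rates, and put $\alpha=\sum_k\alpha_k$. Outside the busy periods, $\beta_k=\alpha_k$ almost everywhere. The map $\psi$ sends a closed busy period $I$ onto itself, with $\psi'=\alpha/C$ and $\beta_k(\psi(t))\psi'(t)=\alpha_k(t)$. A change of variables gives

$$\int_I\sum_k\beta_k\log\frac{\beta_k}{\lambda_k}=\int_I\sum_k\alpha_k\log\frac{\alpha_k}{\lambda_k}-\int_I\alpha\log\frac\alpha C.$$

Since $\int_I\beta_k=\int_I\alpha_k$ and $\int_I\alpha=C|I|$, it follows that

$$J_{\rm out}=J_{\rm in}-\Delta,\qquad\Delta=\sum_I\int_IC\varphi(\alpha/C)\ge0.$$

Induction over the nodes proves the first assertion. It also gives $J_{\rm out}\le J$ at every node, and $\sum_h\Delta_h\le J$.

During a busy period $I$, the total output rate is $C$. Convexity and the bound $\varphi(z)\ge(z-1)^2/(2z)$ for $z\ge1$ give

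$$J\ge|I|\,\Lambda\varphi(C/\Lambda)\ge|I|\frac{(C-\Lambda)^2}{2C}.$$

For $t\in I$, Cauchy–Schwarz and the bound $\varphi(z)\ge(1-z)^2/2$ for $z\le1$ give

$$\bar Q(t)\le\int_I(C-\alpha)^+\le\sqrt{2C|I|\Delta}.$$

The delay at hop $h$ is therefore at most $2\sqrt{J\Delta_h}/(C_h-\Lambda_h)$. Summing over $h$ and applying Cauchy–Schwarz again completes the proof. ∎

To transfer fluid statements to the stochastic models, write $U^x(t)=U(xt)/x$ and $\|U\|_*=\sup_t|U(t)|/(1+|t|)$.

**Lemma 2.4.** *Fix a network of either model and numbers $J_0,\delta>0$. There is $\eta>0$ such that the following holds for all large $x$. If a profile has entropy at most $J_0$, and a sample path satisfies*

$$\|A_k^x-\bar A_k\|_*\le\eta\ \text{ for all sources},\qquad\|N_j^x(t)-C_jt\|_*\le\eta\ \text{ for all nodes},$$

*then $|W/x-\bar W|\le\delta$.*

***Proof:*** Take any sequence of such profiles and sample paths with $x\to\infty$ and $\eta\to0$. Work with the scaled processes, and write $U\approx\bar U$ if $\|U-\bar U\|_*\to0$. Single packets have scaled size at most $\ell/x$ and do not affect this relation.

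Suppose that $A_k\approx\bar A_k$ at the input of a node. The expression under the supremum in (1) differs from its fluid version by at most $\eta'(2+2|t|+t-s)$, where $\eta'\to0$. By (11), once $\eta'\le(C-\Lambda)/4$,

$$|Q(t)-\bar Q(t)|\le\eta'\Big(2+2|t|+\frac{4B}{C-\Lambda}\Big).$$

Hence $Q\approx\bar Q$, and the total outputs satisfy $D\approx\bar D$.

Given $t$, choose $u$ with $\psi(u)=t$. Then $0\le t-u\le B/C$ and $\bar D_k(t)=\bar A_k(u)$. Under FIFO, the differences $D_k(t)-A_k(u)$ are all nonnegative or all nonpositive. Thus

$$|D_k(t)-A_k(u)|\le|D(t)-A(u)|\le|D(t)-\bar D(t)|+|\bar A(u)-A(u)|.$$

It follows that $D_k\approx\bar D_k$. By induction, these relations hold at every node.

Finally, let the tagged packet reach a hop at time $\tau$, and suppose $\tau-\bar\tau\to0$. The fluid arrival time $\bar\tau$ is bounded, by Lemma 2.3. The departure time $\tau'$ satisfies $Q(\tau-)\le N(\tau,\tau')\le Q(\tau)$. The functions $\bar Q$ are equicontinuous and $N\approx Ct$, so $\tau'-\psi(\bar\tau)\to0$. Induction over the hops gives $W/x-\bar W\to0$. ∎

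**Theorem 2.2.** *In every constant-rate network,*

$$\liminf_{x\to\infty}-\frac1x\log P\{W>x\}\ge\frac1{2M_2}.$$

We use the multivariate Chernoff bound [18, Theorem 4.5.3 and Lemma 1.2.18]. Suppose that random vectors $Y_x\in\mathbb R^d$ satisfy $\limsup x^{-1}\log Ee^{x\theta\cdot Y_x}\le\chi(\theta)<\infty$ for all $\theta$. Then $\limsup x^{-1}\log P\{Y_x\in F\}\le-\inf_F\chi^*$ for every closed set $F$, where $\chi^*$ is the Legendre transform.

***Proof:*** Fix $\delta>0$, and take $\eta$ from Lemma 2.4 with $J_0=\ell$. For a large integer $K$, divide $[-K,K]$ into cells of length $1/K$. Define a random profile by interpolating $A_k^x$ linearly on these cells and continuing with slope $\lambda_k$ outside.

Let $Y_x$ be the vector of cell masses. By independence and repeated use of (2), the Chernoff bound applies with

$$\chi(\theta)=\sum_{k,i}\frac{\lambda_k}{K\ell}\big(e^{\ell\theta_{ki}}-1\big).$$

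Here $\chi^*(Y_x)=J/\ell$, where $J$ is the entropy of the random profile. Therefore $P\{J\ge\ell\}\le e^{-x+o(x)}$.

Next, apply (2) with small $\theta$ of either sign. For some $c>0$ independent of $K$, and all integers $i\ne0$,

$$P\{|A_k^x(i)-\lambda_ki|>\eta|i|/3\}\le\text{const}\cdot e^{-cx|i|}.$$

If $K\ge1/c$, the union of these events over all $k$ and $|i|\ge K$ has probability $O(e^{-x})$.

Suppose that none of these events occurs and that $J<\ell$. On $[-K,K]$, the difference $|A_k^x-\bar A_k|$ is at most the largest cell mass. By (10), this is at most $\eta$ when $K$ is large. For $|t|>K$, monotonicity gives

$$\frac{|A_k^x(t)-\bar A_k(t)|}{1+|t|}\le\frac{2\eta}3+\frac{\lambda_k}K\le\eta,$$

again for large $K$. Lemmas 2.3 and 2.4 then give $W\le x(2M_2+\delta)$. Hence $P\{W>x(2M_2+\delta)\}\le e^{-x+o(x)}$. Let $\delta\to0$. ∎

## 3. Scaling of End-to-End Delay Bounds

Suppose that $m_h\le1$ for all $h$. In both models, Section 2 gives a decay rate of order at least $1/\sqrt H$. In exponential networks, the delay bound (7) is

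$$\mathcal O\big(H+\sqrt H\log(1/\varepsilon)\big),$$

so it remains linear in $H$ down to $\varepsilon=e^{-\sqrt H}$. The variance bound also gives a law of large numbers under arbitrary overtaking: $W/M_1\to1$ in probability along any sequence of exponential networks with $M_2/M_1\to0$.

We now show that the factor $\sqrt H$ is necessary.

**Theorem 3.1.** *For every $H>100$ there is a stable feed-forward FIFO network with $\mathcal O(H)$ nodes and independent Poisson sources of unit packets, with the following properties. Each of the $H$ hops of the through flow has rate 2 and utilization between $0.5$ and $0.9$. With either exponential or constant service times,*

$$\limsup_{x\to\infty}-\frac1x\log P\{W>x\}\le\frac{23}{\sqrt H}.$$

*The nodes off the path may have large rates and utilization close to 1, and the through flow has a small rate.*

Lemma 2.3 indicates what is needed. A disturbance of entropy about $\sqrt H$ must travel with the tagged packet, delay it by one time unit per hop, and dissipate only about $1/\sqrt H$ per hop. We build it from two groups of flows that exchange roles.

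***Proof:*** Put $n=\lceil\sqrt H\rceil\ge11$. We first construct a fluid profile in a network that may contain constant delay elements, and then replace these elements by queues.

*Step 1: one cycle.* A cycle consists of $n$ consecutive hops $i=1,\dots,n$ and a time window, which we take to be $[0,3n]$. It uses two groups of flows, I and II, each indexed by $u=1,\dots,n$. Flow $u$ of either group has mean rate $1/(n+u)$. Its profile has this rate except during one burst, which is of one of two kinds:

- A *long burst* has mass 3, spread uniformly over an interval of length $3n$.
- A *short burst* has mass 2, spread uniformly over an interval of length $2n-u$.

Flow $u$ of group I arrives with a long burst on $[0,3n]$ and visits hops $1,\dots,u$. Flow $u$ of group II arrives with a short burst on $[0,2n-u]$ and visits hops $n-u+1,\dots,n$.

At hop $i$, put $a=n+i-1$, and call $[0,a]$ and $[a,3n]$ the left and right intervals. The hop also carries a one-hop flow of mean rate 1. Its profile has rate $1-3/(3n-a)$ on the right interval and rate 1 elsewhere. The through flow is silent during the window.

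We claim that every flow reaches hop $i$ with a constant rate on each of the two intervals. We also claim that the left and right masses are $(1,2)$ for each flow of group I and $(2,1)$ for each flow of group II. This holds for group I at hop 1. It holds for flow $u$ of group II at its first hop, where $a=2n-u$ and the right interval has length $n+u$.

Assume the claim at hop $i$. There are $n-i+1$ flows of group I and $i$ flows of group II. Including the one-hop flow, the total masses are

$$\begin{aligned}\text{left:}\quad&(n-i+1)+2i+a=2(a+1),\\\text{right:}\quad&2(n-i+1)+i+(3n-a-3)=2(3n-a-1).\end{aligned}$$

The total mean rate of the two groups is

$$\sum_{u=i}^n\frac1{n+u}+\sum_{u=n-i+1}^n\frac1{n+u}\le\log\frac{4n^2}{(n+i-1)(2n-i)}\le\log\frac{4n}{2n-1}<\frac34.$$

The through flow will have mean rate $\lambda_0\le1/20$. The load then lies between 1 and $1.8$, and no queue forms before the window.

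The backlog therefore rises linearly to 2 at time $a$, and falls linearly to 0 at time $3n$. The map $\psi$ sends $[0,a]$ linearly onto $[0,a+1]$ and $[a,3n]$ linearly onto $[a+1,3n]$. It is the identity elsewhere. This proves the claim at the next hop. It also shows that a tagged packet entering the cycle at time $n$ is delayed by exactly 1 at each hop.

Flow $u$ of group I leaves with mass 1 on $[0,n+u]$, which is its mean rate, and with a short burst on $[n+u,3n]$. Each flow of group II leaves with mass 2 on $[0,2n]$ and mass 1 on $[2n,3n]$, which is a long burst. The two groups have exchanged their shapes.

*Step 2: concatenation.* Let cycle $c=0,1,\dots$ consist of hops $cn+1,\dots,cn+n$, with window $[(c-1)n,(c+2)n]$. Truncate the last cycle at hop $H$. Use two groups for the even cycles and two others for the odd cycles. Their sources supply the bursts needed in cycles 0 and 1.

After serving in group I, flow $u$ is delayed by $n-u$ and serves in group II two cycles later. After serving in group II, a flow is delayed by $2n$ and serves in group I two cycles later. In both cases its burst begins at the start of the new window, as Step 1 requires. Each flow leaves the network after its last hop on the path. The routing is feed-forward. The tagged packet reaches hop $h$ at time $h-1$, so $\bar W=H$.

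Choose $R$ so that all windows lie in $[-R,R]$ and the delays of all the elements sum to at most $R$. Let the through flow be silent on $[-R,R]$, and put $\lambda_0=\min\{1/20,1/(2R)\}$. Its entropy is at most 1.

*Step 3: replacing the delay elements.* Consider an element of delay $d>0$ acting on a flow with mean rate $\lambda$ and input rate $\alpha(t)$. Replace it by a node of rate $C$, shared with a new one-hop flow of mean rate $C-\lambda-\zeta$, where $\zeta>0$. Choose the profile of the new flow so that the total input rate is

$$C+\zeta\ \text{ on }[-2R-Cd/\zeta,\,-2R],\qquad C\ \text{ on }[-2R,2R],\qquad C-\zeta\ \text{ elsewhere}.$$

The backlog equals $Cd$ throughout $[-2R,2R]$, so all fluid arriving in this interval is delayed by exactly $d$. At other times, the node increases the rate of the flow by a factor of at most $C/(C-\zeta)$.

The function $\alpha$ is determined by the upstream choices. It is a step function equal to $\lambda$ outside a bounded set. For large $C$, the new flow has a positive rate at all times. Since $\varphi(z)\le(z-1)^2$, its entropy is at most

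$$\frac2{C-\lambda-\zeta}\Big(4\zeta Cd+4R\zeta^2+\int(\alpha-\lambda)^2\Big),$$

which tends to $8\zeta d$ as $C\to\infty$. Treat the elements in feed-forward order, choosing first $\zeta$ small and then $C$ large. In this way, make the sum of the new entropies at most 1 and the product of all factors $C/(C-\zeta)$ at most $1.01$.

By induction, a flow that has passed elements of total delay $D\le R$ has the same rate as in Step 2 on $[-2R+D,2R]$. Elsewhere its rate is at most $1.01$ times its mean. Thus each hop has the same input as before on $[-R,R]$, and total input rate below 2 outside that interval. We still have $\bar W=H$.

*Step 4: probability.* For $z\ge1$ we have $\varphi(z)\le z\log z$. A long burst therefore has entropy at most $3\log2$, and a short burst at most $2\log4$. The $4n$ sources of the groups contribute at most $12n$. Each one-hop flow on the path contributes at most $9/(3n-a)\le9/n$. Hence

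$$J\le12n+\frac{9H}n+2\le23\sqrt H.$$

The profile has finitely many linear pieces. On each bounded piece, require the unscaled Poisson source to emit the integer part of $x$ times the mass of that piece. By Stirling's formula, this event has probability $e^{-xJ+o(x)}$.

Given these counts, the points are independent and uniform within each piece. The remaining arrivals and the service processes keep their original laws. By the law of large numbers, the hypotheses of Lemma 2.4 hold with conditional probability tending to 1. Therefore $P\{W\ge x(H-\delta)\}\ge e^{-xJ+o(x)}$ for every $\delta>0$. The decay rate is at most $J/H\le23/\sqrt H$. ∎

In this network $m_h\le5$. Multiplying all rates by 5 and applying Theorems 2.1 and 2.2 gives the square-root law.

**Corollary 3.1.** *In either model, let $\Gamma_H$ be the infimum of $\liminf_{x\to\infty}-x^{-1}\log P\{W>x\}$ over all networks and all $H$-hop flows with $m_h\le1$ for every $h$. For $H>100$,*

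$$\frac1{24\sqrt H}\le\Gamma_H\le\frac{115}{\sqrt H}.$$

*For constant-rate networks, 24 can be replaced by 2.*

With exponential service, each hop in Theorem 3.1 is an M/M/1 queue with mean delay at most 5. Treating the hops as independent would predict a decay rate of at least $1/5$. The independence approximation can thus overestimate the decay rate by a factor of order $\sqrt H$, even in a product-form network. Theorem 2.1 shows that this is the largest possible order in a feed-forward exponential network, since $M_2\le\sqrt H\max_hm_h$.

## 4. Numerical Example

The table shows one cycle of the construction for $n=3$, with window $[0,9]$. Each mass is written as the contribution of the two groups plus that of the one-hop flow.

| Hop | Tagged arrival $a$ | Group I flows | Group II flows | Left mass | Right mass | Backlog at $a$ |
|---|---|---|---|---|---|---|
| 1 | 3 | 1, 2, 3 | 3 | 5 + 3 | 7 + 3 | 2 |
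| 2 | 4 | 2, 3 | 2, 3 | 6 + 4 | 6 + 2 | 2 |
| 3 | 5 | 3 | 1, 2, 3 | 7 + 5 | 5 + 1 | 2 |

Each hop receives 18 units, exactly what it can serve in the window. As flows of group II replace flows of group I, mass moves ahead of the tagged packet and the backlog of 2 is recreated.

We next evaluate the bounds for $m_h=1$. For constant-rate networks, the decay rate $1/(2\sqrt H)$ exceeds $1/H$ from five hops on. For exponential networks, take $\varepsilon=10^{-9}$. Any bound that uses only the exponential hop distributions is at least $H\log(1/\varepsilon)\approx20.7H$, because it must cover identical hop delays. For $H=10^3$, $10^4$ and $10^6$, the bound (7) is approximately $32.1H$, $14.6H$ and $4.2H$. Its constants have not been optimized, and it gives a numerical gain only on very long paths.

## 5. Conclusion

In feed-forward FIFO networks with independent sources, and with per-hop delay scales bounded on the path, the worst-case decay rate of the end-to-end delay is $\Theta(1/\sqrt H)$. We proved this for Poisson sources with exponential servers, and for Poisson-bounded sources with bounded packets on constant-rate links. In the first model the bound is non-asymptotic and depends only on the mean hop delays. In the second it is asymptotic, and its lower-order terms may depend on the whole network.

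We have not treated networks with cycles, and we have not shown that the variance bound of order $H^{3/2}$ is optimal. We also do not know whether the decay rate $1/\sqrt H$ can occur when the nodes off the path have utilization bounded away from 1.
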